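\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathcal B}
\newcommand{\F}{\mathcal F}
\newcommand{\Q}{\mathcal Q}
\newcommand{\LL}{\mathcal L}
\newcommand{\OO}{\mathcal O}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Limits of dimension reduction for accelerated gradient flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under strong damping, the flow $\ddot x+\mu\dot x+\nabla f(x)=0$ of a smooth convex function on $\R^n$ is drawn to an $n$-dimensional slow manifold. We ask how much of this reduction survives at lower damping if the manifold may be replaced by any compact set that attracts a neighborhood of the equilibrium at a uniform exponential rate. Let $n\ge2$, and let $f$ be convex with a $1$-Lipschitz gradient and a unique minimizer. We show that such a set exists with upper box dimension at most $n$ if $\mu\ge1$, and at most $2n/(1+\mu\sqrt{2-\mu^2})$ if $\mu<1$. Our main result is a single function in this class, smooth except at its minimizer, that attains the bound for all $\mu\ge1$ and, when $n\ge3$, for all $\mu$ in an explicit range containing $(0,1/10]$. For the same function, the dimension exceeds $n$ whenever $\mu<0.573$, and no Lipschitz manifold of dimension $2n-2$ or less attracts in this sense when $\mu<2$.
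\end{abstract}

\section{Introduction}
We study the minimization of a convex function $f:\R^n\to\R$, $n\ge2$, that has an $L$-Lipschitz gradient and a unique minimizer, which we place at the origin. Momentum methods for this problem are modeled by damped second-order equations~\cite{polyak,su,wibisono}. With constant coefficients, the model is the accelerated gradient flow
\begin{equation}\label{eq:flow}
\ddot x+\mu\dot x+\eta\nabla f(x)=0,\qquad \mu,\eta>0 .
\end{equation}
Rescaling $f$ and time, we assume that $\eta=L=1$. In the original units, $\mu$ should be read as $\mu/\sqrt{\eta L}$. We denote the resulting class of functions by $\F$.

Farazmand~\cite{faraz} applied Fenichel's theory~\cite{fenichel} to~\eqref{eq:flow}. For $\mu$ above an unspecified threshold, he obtained an invariant graph over the $x$ coordinates that attracts trajectories exponentially fast, so that $n$ of the $2n$ variables can be discarded. He raised the question of estimating the threshold, and expected it to be small for convex functions. Related invariant manifolds were later found for discrete momentum methods with small steps~\cite{kovachki,cattaneo}.

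It is easy to see that the graph can cease to exist. For example, an underdamped oscillator on the line has no invariant graph. Such examples do not show that \emph{reduction} fails, because their equilibrium already attracts exponentially. To rule out reduction, one has to exclude folded manifolds, non-invariant manifolds and fractal sets as well.

Fractal sets that attract exponentially were introduced in~\cite{efnt}, and attractor dimensions are classically bounded through volume contraction~\cite{ky,do}. For damped wave equations, matching lower bounds have been obtained with non-gradient nonlinearities~\cite{tz,ikz}. Eden, Kalantarov and Zelik~\cite{ekz} constructed parabolic equations whose global attractor lies in no finite-dimensional Lipschitz manifold. All of these lower bounds rest on a large global attractor, whereas the global attractor of~\eqref{eq:flow} is a single point. In optimization, the closest result we know is that of Attia and Koren~\cite{attia}, who made two runs of Nesterov's method separate exponentially on a convex function. This does not by itself give a dimension above $n$.

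Here we show that the extent of the reduction is limited by the number
\begin{equation}\label{eq:D}
D(\mu)=\frac{2n}{1+\gamma},\qquad
\gamma=\begin{cases}\mu\sqrt{2-\mu^2},&0<\mu<1,\\ 1,&\mu\ge1.\end{cases}
\end{equation}
Every $f\in\F$ has an exponentially attracting set of box dimension at most $D(\mu)$. We construct one function in $\F$ for which nothing smaller is possible, both when $\mu\ge1$ and when $n\ge3$ and the damping is weak in the sense of~\eqref{eq:weak} below. For weak damping, only about $2\sqrt2\,\mu n$ dimensions can therefore be removed. The same function admits no reduction to box dimension $n$ when $\mu<0.573$, and no Lipschitz reduction by more than one variable when $\mu<2$. We do not determine the optimal box dimension at intermediate damping, or for $n=2$ and $\mu<1$.

Section~\ref{sec:upper} proves the upper bound and Section~\ref{sec:lower} the lower bounds. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:conc} concludes. The longest construction is carried out in the appendix.

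\section{Dimension analysis -- Upper bound}\label{sec:upper}
Let $X$ be the vector field of~\eqref{eq:flow} on $\R^{2n}$ and $\Phi_t$ its flow. A set $\M$ \emph{attracts $\B$ at rate $\delta>0$} if
\begin{equation}\label{eq:attr}
\sup_{\zeta\in\B}\operatorname{dist}(\Phi_t\zeta,\M)\le Ce^{-\delta t}\qquad(t\ge0).
\end{equation}
An \emph{attracting set} is a compact set that attracts some neighborhood of the origin at some rate. It need not be invariant. We write $\dim_B$ for the upper box dimension, and $c,C$ for positive constants that may change from line to line. Set
\[
\nu=\frac\mu2\Big(1+\frac1\gamma\Big),\qquad\text{so that}\qquad D(\mu)=2n-\frac{n\mu}{\nu}.
\]

\begin{thm}\label{thm:upper}
Let $f\in\F$, $\mu>0$, and let $\B\subset\R^{2n}$ be bounded. There is a compact, forward invariant set $\M$ with $\dim_B\M\le D(\mu)$ that attracts $\B$ at rate $\nu$.
\end{thm}

\begin{rem}
For $\mu\ge1$ the dimension is at most $n$ and the rate is the full damping rate $\mu$. The proof combines the circle criterion~\cite{zames} with a variant of the construction in~\cite{efnt}. It uses only the contraction of $2n$-dimensional volume, so the flow need not be differentiable.
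\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\Delta=x-\tilde x$ be the difference of two solutions. For $f\in\F$ we have the standard inequality $|\nabla f(x)-\nabla f(\tilde x)-\Delta/2|\le|\Delta|/2$. Hence $u=e^{\mu t/2}\Delta$ satisfies $|\ddot u+\frac14(2-\mu^2)u|\le\frac12|u|$. Put $\Omega=\frac12\sqrt{2-\mu^2}$ if $\mu<1$, and $\Omega=\mu/2$ otherwise. Then $|\ddot u+\Omega^2u|\le\frac12\max(1,\mu^2)|u|$, so $E=|\dot u|^2+\Omega^2|u|^2$ obeys $|\dot E|\le(\mu/\gamma)E$. Therefore
\begin{equation}\label{eq:lip}
c\,e^{-\nu t}|\zeta-\tilde\zeta|\le|\Phi_t\zeta-\Phi_t\tilde\zeta|\le Ce^{(\nu-\mu)t}|\zeta-\tilde\zeta|\qquad(t\ge0).
\end{equation}

Enlarge $\B$ to a sublevel set of $f(x)+\frac12|\dot x|^2$, which is compact and forward invariant. For integers $j\ge0$ let $\B_j=\Phi_j\B$ and $r_j=e^{-\nu j}$. By~\eqref{eq:lip}, the $r_j$-neighborhood of $\B_j$ lies in the image under $\Phi_j$ of a fixed ball. Since $X$ is Lipschitz with divergence $-n\mu$, this image has volume $Ce^{-n\mu j}$. An $r_j$-separated subset of $\B_j$ thus has at most $Cr_j^{-D}$ points.

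Choose a maximal set $Z_j\subset\B_j$ such that the arcs $\Phi_{[0,1]}\zeta$, $\zeta\in Z_j$, are at mutual distance at least $r_j$. As $X$ is Lipschitz, each arc has diameter at least $c|X(\zeta)|$. Counting separated points on the arcs gives
\begin{equation}\label{eq:arcs}
\sum_{\zeta\in Z_j}\big(1+|X(\zeta)|/r_j\big)\le Cr_j^{-D}.
\end{equation}
Let $\M$ be the closure of the union of the forward orbits of all the $Z_j$. By maximality, every trajectory from $\B$ comes within $r_j$ of $\M$ at some time in $[j,j+1]$. It then stays within $Cr_j$ of $\M$ during $[j+1,j+2]$, which proves attraction at rate $\nu$.

Finally, these orbits lie in the union of $\B_j$ and the arcs $\Phi_{[0,j-i]}\zeta$ with $\zeta\in Z_i$, $i<j$. Applying~\eqref{eq:lip} to time shifts shows that such an arc has length at most $C(j-i)e^{(\nu-\mu)(j-i)}|X(\zeta)|$. By~\eqref{eq:arcs}, the number of balls of radius $r_j$ needed to cover $\M$ is at most
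\[
Cr_j^{-D}+C\sum_{i<j}(j-i)\,e^{(2\nu-\mu)(j-i)}\,r_i^{-D}\le Cr_j^{-D},
\]
because $\nu D=n(2\nu-\mu)$ and $n\ge2$.
\end{proof}

\section{Dimension analysis -- Lower bounds}\label{sec:lower}
\subsection{Main result}
The \emph{spread} of a finite set is the ratio of the largest to the smallest distance between its points. The Assouad dimension $\dim_A\M$ is the infimum of the $d$ for which all finite subsets of $\M$ have at most $C\,(\text{spread})^d$ points. Compact subsets of $d$-dimensional Lipschitz submanifolds have $\dim_A\le d$.

Let $\mu_*=0.573\ldots$ be the unique root in $(0,2)$ of
\[
e^{-\mu t_\mu/2}=\mu,\qquad t_\mu=\frac{\arccos(-\mu/2)}{\sqrt{1-\mu^2/4}} .
\]
We call the damping \emph{weak} if
\begin{equation}\label{eq:weak}
2n-D(\mu)<\Big\lfloor\frac{n-1}2\Big\rfloor .
\end{equation}
This holds for all $n\ge3$ if $\mu\le1/10$, and for all large $n$ if $\mu\le0.239$.

\begin{thm}\label{thm:lower}
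For each $n\ge2$ there is a function $f_\star\in\F$, of class $C^\infty$ away from the origin and with $f_\star(x)=\frac14|x|^4+\OO(|x|^9)$ as $x\to0$, such that the following hold for every $\mu>0$ and every attracting set $\M$.
\begin{enumerate}[(i)]
\item If $\mu\ge1$ or if~\eqref{eq:weak} holds, then $\dim_B\M\ge D(\mu)$. In these cases the dimension in Theorem~\ref{thm:upper} is optimal.
\item If $\mu<\mu_*$, then $\dim_B\M>n$.
\item If $\mu<2$, then $\dim_A\M\ge2n-1$. In particular, $\M$ lies in no Lipschitz submanifold of dimension $2n-2$ or less.
\end{enumerate}
\end{thm}

Two remarks on the hypotheses precede the proof.

\begin{rem}\label{rem:two}
The number $2$ in (iii) is the classical spectral gap threshold. Indeed, $u=e^{\mu t/2}x$ solves $-\ddot u+\frac14(\mu^2-2)u=G(t,u)$, where $G$ is $\frac12$-Lipschitz in $u$. For $\mu>2$, the Dirichlet Green operator on a half-line has norm $4/(\mu^2-2)<2$ on bounded functions. This is the contraction condition under which the Lyapunov--Perron method yields an attracting Lipschitz graph (cf.~\cite{mik}). We do not use this fact.
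\end{rem}

\begin{rem}
The singular point of $f_\star$ is necessary. If $f\in C^2$, a local center manifold has dimension at most $n$ and is attracting for every $\mu>0$. Smoothness does not give uniform estimates, however. Each estimate below uses a single bump added to a smooth function. Hence, in the range of (i), there are no $d<D(\mu)$, $C$ and $\delta$ such that every $C^\infty$ function in $\F$ has a set that satisfies~\eqref{eq:attr} on the unit ball and is covered by $Cr^{-d}$ balls of radius $r$ for all $r<1$.
\end{rem}

\subsection{Time-dependent potentials inside a convex function}
Near the minimum of $\frac14|x|^4$, trajectories creep inward along rays. We use the radial coordinate as a clock that drives a time-dependent potential in the remaining $k=n-1$ coordinates. The structures it creates are only polynomially or subexponentially small in $t$, so an attracting set has to reproduce them. An autonomous clock and an obstruction of Assouad type also appear in~\cite{ekz}. Here the whole system must come from one convex function, and the clock feels a reaction from the variables that it drives.

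Fix $f_0(x)=\varphi(|x|)$, where $\varphi$ is smooth, $0\le\varphi''\le1$, and $\varphi(r)=r^4/4$ near $0$. For fixed $\mu$, the equation $\ddot r+\mu\dot r+r^3=0$ has a $C^4$ local center manifold $\dot r=-h(r)$~\cite{carr}. It satisfies
\begin{equation}\label{eq:h}
hh'-\mu h+r^3=0,\qquad h=r^3/\mu+\OO(r^4),\qquad h'=\OO(r^2).
\end{equation}
This gives \emph{radial solutions} $x=r(t)e$, $|e|=1$, for $f_0$. Started at a fixed small radius, they need time at least $c\rho^{-2}$ to reach radius $2\rho$.

Consider smooth potentials $V(s,y)$ on $\R\times\R^k$, each vanishing unless $0<s<S$, where $S$ depends on $V$. Here $\nabla$ acts on $y$. A family of such potentials is \emph{admissible} if, uniformly over the family and for some $\kappa>0$,
\[
0\le\nabla^2V\le(1-\kappa)I,\qquad|\partial_s^iV|\le C(1+|y|),\qquad|\partial_s^i\nabla V|\le C\quad(i\le2),
\]
and the derivatives of order at most three are bounded for bounded $y$.

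Fix a nominal damping $\mu_0>0$ and a unit vector $e$. Write $x=\xi e+Y$ with $Y\in e^\perp\cong\R^k$. For small $\rho$ with $S\le\rho^{-1/2}$, put $\ell=\rho^3/\mu_0$ and $a=\rho^6$, and define the \emph{cell}
\[
f_V(x)=a^2\,V\Big(\frac{\rho-\xi}{\ell},\frac Ya\Big)\,\chi_0\Big(\frac{|Y|}{\ell}\Big).
\]
The smooth cutoff $\chi_0$ takes values in $[0,1]$, equals $1$ on $[0,1]$ and vanishes beyond $2$. We use phase space coordinates $(s,y,v,w)$ given by
\begin{equation}\label{eq:coord}
\xi=\rho-\ell s,\qquad Y=ay,\qquad\dot Y=av,\qquad\dot\xi=-h(\xi)-a^2w/\ell .
\end{equation}

\begin{lem}\label{lem:cell}
For an admissible family, the following hold as $\rho\to0$.
\begin{enumerate}[(i)]
\item The cell is supported within distance $\rho^2$ of $\rho e$. On its support, $f_V=\OO(\rho^9)$, $\nabla f_V=\OO(\rho^6)$ and $0<\nabla^2(f_0+f_V)\le I$.
\item Write~\eqref{eq:flow} for $f_0+f_V$ with $s\in[0,S]$ as the independent variable. On bounded sets of $(y,v,w)$, it is arbitrarily $C^1$-close in these variables, uniformly in $s$, to the model
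\begin{equation}\label{eq:model}
y'=v,\qquad v'=-\mu_0v-\nabla V,\qquad w'=-\mu_0w-\partial_sV,
\end{equation}
provided that $\mu$ is close enough to $\mu_0$ and $\rho$ is then small enough.
\item The radial solutions meet $s=0$ in a graph over $y$ that converges to $\{v=0,\ w=0\}$ in $C^1$ on bounded sets.
\end{enumerate}
\end{lem}

\begin{proof}
On the support, $|\xi-\rho|\le\ell S$ and $|y|\le2\ell/a$. The growth conditions give $f_V=\OO(a\ell)$, $\nabla f_V=\OO(a)$ and
\[
\nabla^2f_V=\operatorname{diag}(0,\chi_0\nabla^2V)+\OO(a/\ell).
\]
Since $a/\ell=\OO(\rho^3)$ and $|x|^2I\le\nabla^2f_0\le3|x|^2I$, part (i) follows.

For bounded $y$ we have $\chi_0=1$. Substituting~\eqref{eq:coord} and using~\eqref{eq:h} gives
\begin{align*}
\dot s&=h(\xi)/\ell+a^2w/\ell^2, & \dot y&=v,\\
\dot v&=-\mu v-\nabla V-|x|^2y, & \dot w&=-\mu w-\partial_sV+h'(\xi)w+\ell\xi|y|^2 .
\end{align*}
Here $\dot s=\mu_0/\mu+\OO(\rho)$, and dividing by $\dot s$ proves (ii).

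At $s=0$, a radial solution has $r=(\rho^2+a^2|y|^2)^{1/2}$ and
\[
v=-\frac{h(r)}{r}\,y,\qquad w=\frac{\ell\rho}{a^2}\Big(\frac{h(r)}r-\frac{h(\rho)}\rho\Big).
\]
As $(h/r)'=\OO(\rho)$ and $\nabla r=a^2y/r$, both are $\OO(\rho^2)$ in $C^1$.
\end{proof}

The growth conditions can always be arranged in the cases we need.

\begin{lem}\label{lem:cut}
Let $\tilde V=\frac12\ip{K(s)y}{y}+W(s,y)$ with $K$ symmetric. Suppose that $K$ and $\nabla^2\tilde V$ lie between $\kappa I$ and $(1-\kappa)I$, that $W$ and $\nabla W$ are bounded, and that all derivatives of $K$ and $W$ are bounded for bounded $y$. Let $\psi(s)\in[0,1]$ be smooth and supported in $(0,S)$. Then $\psi\tilde V$ can be made admissible by changing it outside any prescribed ball in $y$. The same holds for families with uniform bounds.
\end{lem}

\begin{proof}
Replace $W$ by $\chi_0(|y|/R)W$ with $R$ large. The Hessian becomes a convex combination of $K$ and $\nabla^2\tilde V$, up to $\OO(1/R)$. Next replace the quadratic term by $\Psi(|K^{1/2}y|)$. Here $\Psi(p)=p^2/2$ on an interval so long that nothing changes for $|y|\le2R$, $0\le\Psi''\le1$, and $\Psi$ is affine for large $p$. This term has Hessian between $0$ and $K$, and it has the required growth.
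\end{proof}

A \emph{design} consists of a nominal damping $\mu_0$, an admissible family, and a choice, for each small $\rho$, of a member with $S\le\rho^{-1/2}$. A function $f\in\F$ \emph{contains} the design if, for a sequence $\rho\to0$, it equals $f_0+f_V$ on an open cone with vertex $0$ that contains the ball of radius $\rho^2$ about $\rho e$. The direction $e$ may vary along the sequence.

Radial solutions in such a cone are undisturbed until they enter the cell, which takes time at least $c\rho^{-2}$. Consequently, for every attracting set $\M$,
\begin{equation}\label{eq:near}
\text{all their subsequent states lie within } Ce^{-c/\rho^2}\text{ of }\M .
\end{equation}

\subsection{Two designs}
\begin{prop}\label{prop:fold}
Let $0<\mu_0<2$ and $0<\epsilon<1$. There are a design and an open interval $I\ni\mu_0$ with the following property. If $f$ contains the design and $\mu\in I$, then every attracting set has a finite subset with at least $\epsilon^{-1}(\mathrm{spread})^{2n-1-\epsilon}$ points.
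\end{prop}

\begin{proof}
Fix $K\in(\mu_0^2/4,1)$. For a smooth $\psi(s)\in[0,1]$ with compact support in $s>0$, let $\phi$ solve
\[
\phi''+\mu_0\phi'+K\psi\phi=0,\qquad\phi(0)=1,\quad\phi'(0)=0 .
\]
The quantity $\phi'+\mu_0\phi$ is constant for large $s$, and we can make this constant zero. Indeed, the quantity oscillates while $\psi=1$, so switching $\psi$ off rapidly at a suitable moment makes the constant negative. It equals $\mu_0$ when $\psi=0$, so some intermediate multiple of $\psi$ works. For that choice, $\phi$ is eventually a nonzero multiple of $e^{-\mu_0s}$.

Let $\beta\ge0$ be a small nonzero bump supported where $\psi\phi\ne0$, and set
\[
U(s,y)=\psi(s)\big[\tfrac12Ky^2+\beta(s)\cos(y/\phi(s))\big],\qquad y\in\R .
\]
Consider the solutions of $y''+\mu_0y'+\partial_yU=0$ with $y'(0)=0$. If $y$ is one of them, then so is $y\pm2\pi\phi$. Moreover,
\[
\big(e^{\mu_0s}(\phi y'-\phi'y)\big)'=e^{\mu_0s}\psi\beta\sin(y/\phi).
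\]
The final value of the differentiated quantity is zero if $y(0)=0$. It is positive if $y(0)=\pi/2$ and $\beta$ is small. It is also a fixed nonzero multiple of $y'+\mu_0y$, so the final values of $y'+\mu_0y$ fill an interval of positive length.

Adding multiples of $2\pi\phi$ leaves this final value unchanged, and moves $y(S)$ in steps that tend to zero as $S\to\infty$. The states $(y(S),y'(S))$ therefore become arbitrarily dense in a fixed square. Given $N$, choose $S$ and $N^2$ solutions whose states at $S$ lie in that square and are $c/N$-separated. Apply Lemma~\ref{lem:cut} outside an interval containing these solutions, and put $V=\sum_{i=1}^kU(s,y_i)$.

By Lemma~\ref{lem:cell}, for $\mu$ near $\mu_0$ and $\rho$ small, there are $N^{2k}$ incoming radial solutions whose values $(y,v)$ near $s=S$ are bounded and $c/N$-separated. Evaluate them at the $N$ values $s=S-ia/(\ell N)$, $0\le i<N$. By~\eqref{eq:coord}, this gives $N^{2n-1}$ states that are $ca/N$-separated. They lie in a ball of radius $Ca$, since $\dot\xi$ varies among them by only $o(a)$. The constants $c,C$ do not depend on $N$.

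By~\eqref{eq:near}, $\M$ has a subset of $N^{2n-1}$ points with spread at most $CN$. It remains to take $N$ large.
\end{proof}

This design folds the slow manifold once. To raise the box dimension, the folding has to be repeated at a steady rate, with parametric resonance supplying the stretching.

\begin{prop}\label{prop:horse}
Let $\mu_0$ satisfy~\eqref{eq:weak} and let $\epsilon>0$. There are a design and an open interval $I\ni\mu_0$ such that, if $f$ contains the design and $\mu\in I$, every attracting set has $\dim_B\M\ge D(\mu_0)-\epsilon$. If instead $0<\mu_0<\mu_*$, the same holds with the conclusion $\dim_B\M>n$.
\end{prop}

\begin{proof}
The construction is given in Appendix~\ref{app}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each $\epsilon=\frac12,\frac13,\dots$, cover each of the three damping ranges in Propositions~\ref{prop:fold} and~\ref{prop:horse} by countably many of the intervals $I$, shortened to length at most $\epsilon$. List the resulting countably many designs so that each occurs infinitely often.

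Take disjoint open cones $C_0,C_1,C_2,\dots$ with vertex $0$. For $i\ge1$, place in $C_i$ one cell of the $i$th design on the list. Choose its $\rho<1/i$ so small that Lemma~\ref{lem:cell}(i) applies and $|\nabla f_V|\le|x|^5$. The constant in the bound $f_V=\OO(\rho^9)$ can be made independent of $i$. To see this, replace $V$ by $\lambda^2V(s,y/\lambda)$ with $\lambda>0$ small and fixed for each design. This merely rescales the variables in~\eqref{eq:model}, and it gives $|V|\le1+|y|$.

Let $f_\star$ be $f_0$ plus all these cells. It is $C^1$ with $\nabla f_\star(0)=0$. Away from the origin it is smooth with $0\le\nabla^2f_\star\le I$, and the Hessian is positive definite near the origin. Hence $f_\star\in\F$, and it contains every design on the list. The two propositions now give (ii), (iii) and, by continuity of $D$, the weakly damped case of (i).

For $\mu\ge1$ we use the empty cone $C_0$. Radial solutions pass through all its points with $|x|\le\rho$, at times at least $c\rho^{-2}$. With $r=e^{-1/\rho}$, the set $\M$ thus contains $c(\rho/r)^n$ points that are $r$-separated. This gives $\dim_B\M\ge n=D(\mu)$.
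\end{proof}

\section{Examples}\label{sec:ex}
Table~\ref{tab} lists four cases in which Theorems~\ref{thm:upper} and~\ref{thm:lower} determine the least box dimension of an attracting set for $f_\star$. In the second, fewer than three of the $200$ dimensions can be removed. In the last, there is an attracting set of box dimension $100$, although an attracting Lipschitz manifold needs dimension at least $199$.

\begin{table}[h]
\centering
\caption{The least box dimension of an attracting set for $f_\star$, to two decimals.}\label{tab}
\smallskip
\begin{tabular}{|c|c|c|c|}\hline
$n$&$\mu$&phase space dimension&$D(\mu)$\\ \hline
3&0.1&6&5.26\\
100&0.01&200&197.21\\
100&0.2&200&156.25\\
100&1.5&200&100\\ \hline
\end{tabular}
\end{table}

A further example shows that damping alone guarantees no reduction in box dimension. For $n\ge3$, there is a convex $C^1$ function, smooth away from its unique minimizer, whose attracting sets have box dimension $2n$ for \emph{every} $\mu>0$.

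To obtain it, let $V$ be designed for the damping $\mu_0/\sqrt L$. The potential $LV(\sqrt L\,s,y)$ produces the same model dynamics at damping $\mu_0$, up to rescaling. Lemma~\ref{lem:cell} applies to it with the upper Hessian bound $LI$ in place of $I$. Include these cells, for all integers $L\ge1$, in the proof of Theorem~\ref{thm:lower}. The solutions used avoid the origin, so the lack of a Lipschitz bound there does not matter. We obtain $\dim_B\M\ge D(\mu/\sqrt L)$ for all large $L$, and this bound tends to $2n$.

\section{Conclusions}\label{sec:conc}
For convex functions with a Lipschitz gradient, the regularity and the dimension of the slow manifold are lost at different dampings. Attraction by an $n$-dimensional Lipschitz manifold can fail for every $\mu<2\sqrt{\eta L}$. An attracting set of box dimension at most $n$ still exists for all $\mu\ge\sqrt{\eta L}$. For $n\ge3$ and weak damping, the optimal worst-case dimension is exactly~\eqref{eq:D}, even though every trajectory converges to the same point.

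The threshold above which box dimension $n$ is guaranteed lies between $\mu_*\sqrt{\eta L}$ and $\sqrt{\eta L}$. Its exact value remains open, as does the corresponding question for discrete momentum methods.

\appendix
\section{Proof of Proposition~\ref{prop:horse}}\label{app}
In this appendix we write $\mu$ for $\mu_0$. We treat two cases together: (a) condition~\eqref{eq:weak} holds, which forces $\mu<1$; (b) $\mu<\mu_*$. The first step is an unstable linear oscillator, together with a way to turn its growing solution into its decaying one.

\begin{lem}\label{lem:osc}
In case (a), let $d_0=2$ and let $\sigma\in(0,\nu-\mu)$ be arbitrary. In case (b), let $d_0=1$ and let $\sigma>0$ be suitably chosen. There are smooth symmetric $d_0\times d_0$ matrices $0<K(s),\tilde K(s)<I$ with the following properties.
\begin{enumerate}[(i)]
\item $K$ has a period $T_0$. The equation $y''+\mu y'+Ky=0$ has nonzero solutions $y_+,y_-$ that are multiplied by $e^{\sigma T_0}$ and $e^{-(\mu+\sigma)T_0}$ under the shift by $T_0$. If $d_0=2$, the shift acts on a complementary plane of solutions, in a suitable basis, as $e^{-\mu T_0/2}$ times a rotation.
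\item $\tilde K=K$ outside an interval $(0,\tau)$. The equation $\phi''+\mu\phi'+\tilde K\phi=0$ has a solution that equals $y_+$ for $s\le0$, equals $y_-$ for $s\ge\tau$, and has no zero on the support of $\tilde K-K$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $\Omega=\frac12\sqrt{2-\mu^2}$ and $\alpha=\sigma+\mu/2$, so that $\alpha<1/(4\Omega)<\Omega$. Put $\omega=\sqrt{\Omega^2-\alpha^2}$, $\beta=2\alpha\Omega<\frac12$ and $T_0=2\pi/\omega$. On $\R^2=\mathbb C$, define
\[
Ky=\tfrac12y+\beta e^{2i\omega s}\bar y .
\]
This map is symmetric with eigenvalues $\frac12\pm\beta$. The substitution $y=e^{(-\mu/2+i\omega)s}Z$ gives $Z''+2i\omega Z'+\alpha^2Z+\beta\bar Z=0$. As a real system, this has characteristic polynomial
\[
(\lambda^2+\alpha^2)^2+4\omega^2\lambda^2-\beta^2=(\lambda^2-\alpha^2)(\lambda^2+3\alpha^2+4\omega^2).
\]
This proves (i), with $y_\pm$ corresponding to multiples of $Z=e^{\pm\alpha s+i\vartheta_\pm}$ for some phases $\vartheta_\pm$.

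Let $\alpha_1$ and $\vartheta$ be fixed smooth monotone steps in the variable $s/\tau\in[0,1]$, from $\alpha$ to $-\alpha$ and from $\vartheta_+$ to $\vartheta_-$ respectively. Put
\[
\phi=\exp\Big[(-\tfrac\mu2+i\omega)s+\int_0^s\alpha_1+i\vartheta\Big],\qquad
\tilde Ky=\tfrac12y-\frac{\phi''+\mu\phi'+\phi/2}{\bar\phi}\,\bar y .
\]
We have $(\phi''+\mu\phi'+\phi/2)/\phi=\alpha^2+\alpha_1^2+2i\omega\alpha_1+\OO(1/\tau)$. Its modulus is at most $\beta+\OO(1/\tau)$, which is less than $\frac12$ for large $\tau$. After normalizing $y_-$, this proves (ii).

(b) We switch the curvature between its extreme values, as in Meissner's equation and in~\cite{attia}. With $K=1$, the state $(y,y')=(1,0)$ reaches $(0,-e^{-\mu t_\mu/2})$ at time $t_\mu$. Follow this by a long interval with $K=0$. As its length grows, the period map tends to a map of rank one with eigenvalue $-e^{-\mu t_\mu/2}/\mu<-1$. A multiplier below $-1$ persists for a long finite interval, and also after approximating $K$ in $L^1$ by a smooth periodic function with values in $(0,1)$. Doubling the period and using Liouville's formula gives (i).

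The angle defined by $(\phi,\phi')\parallel(\sin\vartheta,\cos\vartheta)$ satisfies
\[
\vartheta'=\cos^2\vartheta+\mu\sin\vartheta\cos\vartheta+\tilde K\sin^2\vartheta .
\]
Start from the angle of $y_+$. For constant $\tilde K=\lambda\in[\frac12,\frac34]$, the angle grows at mean rate $\sqrt{\lambda-\mu^2/4}$. For large $\tau$, the values of $\vartheta(\tau)$ at the two ends of this range therefore differ by more than $\pi$.

Now take $\tilde K=K+\psi(s,\vartheta)(\lambda-K)$. The smooth cutoff $\psi\in[0,1]$ vanishes for $s\notin(0,\tau)$ and near $\sin\vartheta=0$, and it equals $1$ outside a small neighborhood of these sets. By Gronwall's inequality the difference still exceeds $\pi$. Some $\lambda$ thus gives the angle of $y_-$ modulo $\pi$, which proves (ii).
\end{proof}

\paragraph{Step 1: coordinates.}
On $\R^k$ take $q=\lfloor k/d_0\rfloor$ copies of this oscillator. If a coordinate is left over, set $K=\tilde K=\frac12$ on it. Write $\LL y=y''+\mu y'+Ky$ for the resulting operator. A solution of $\LL y=0$ has coordinates $(u,z,p)$. Here $u,p\in\R^q$ are the coefficients of the copies of $y_+$ and $y_-$, and $z\in\R^{2(k-q)}$ describes the remaining solutions. In case (b), $z$ is absent.

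The form $\Sigma(y,\tilde y)=e^{\mu s}(\ip{y'}{\tilde y}-\ip{y}{\tilde y'})$ satisfies
\begin{equation}\label{eq:green}
\Sigma(y,\tilde y)'=e^{\mu s}\big(\ip{\LL y}{\tilde y}-\ip{y}{\LL\tilde y}\big).
\end{equation}
On solutions it is constant and nondegenerate, and the shift by $T_0$ multiplies it by $e^{-\mu T_0}$. Comparing multipliers, we find
\[
\Sigma=\kappa_0\big(\ip u{\tilde p}-\ip p{\tilde u}\big)+\Sigma_0(z,\tilde z),\qquad\kappa_0\ne0 .
\]
To follow the reaction on the clock, put $A=\frac2\mu e^{\mu s}\big(w+\frac12|v|^2+V+\frac\mu2\ip yv\big)$. Along~\eqref{eq:model},
\begin{equation}\label{eq:A}
A'=e^{\mu s}\big(2V-\ip{\nabla V}{y}\big).
\end{equation}
Let $\theta=A-\kappa_0\ip up$. While $V=\frac12\ip{Ky}y$, the coordinates $(u,z,\theta,p)$ are constant.

\paragraph{Step 2: cutting and stacking.}
Enlarging $\tau$ if necessary, choose $\tau'>\tau$ so that $\phi$ has no zero on $[\tau,\tau']$. For $j\in\R^q$, let $\phi_j(s)\in\R^k$ have $j_i\phi(s)$ in the $i$th copy. Let $\mathcal J$ be a set of points of the lattice $\Lambda\mathbb Z^q$ with $|j|\le M$. To each $j\in\mathcal J$ we assign a vector $b=b(j)$ in the unit ball of the $z$ space.

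Let $\chi\in[0,1]$ be a compactly supported cutoff that equals $1$ on $[0,R_0]$ and has $|r\chi'|+|r^2\chi''|$ small. Take $R_0$ so large that solutions of $\LL y=0$ with $|u|,|z|,|p|\le3$ satisfy $|y|<R_0/2$ on $[0,\tau']$. Then take $\Lambda$ so large that the functions $\chi_j=\chi(|y-\phi_j|)$ have disjoint supports whenever $\tilde K\ne K$ or $s\in[\tau,\tau']$.

For $0\le s\le\tau$, define
\[
V=\tfrac12\ip{\tilde Ky}y+\tfrac12\sum_{j\in\mathcal J}\chi_j\,\ip{(K-\tilde K)(y-\phi_j)}{y-\phi_j}.
\]
Its Hessian is a convex combination of $K$ and $\tilde K$ up to a small error, so it stays strictly between $0$ and $I$.

Suppose that initially $|u-j|,|z|,|p|\le3$. Then $\hat y=y-\phi_j$ solves $\LL\hat y=0$ with coordinates $(u-j,z,p)$, and $y$ remains where $\chi_j=1$. There $2V-\ip{\nabla V}y=-\ip{\LL\phi_j}{\hat y}$, so $A+\Sigma(\phi_j,\hat y)$ is constant by~\eqref{eq:green} and~\eqref{eq:A}. The coordinates of $\phi_j$ change from $(j,0,0)$ to $(0,0,j)$. Hence $A$ increases by $\kappa_0(\ip jp+\ip j{u-j})$, and this stage acts as
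\begin{equation}\label{eq:st1}
(u,z,\theta,p)\mapsto\big(u-j,\ z,\ \theta+2\kappa_0\ip jp,\ p+j\big).
\end{equation}

The next stage spreads the pieces in the $z$ and $\theta$ directions. Let $\psi$ be a smooth monotone step from $0$ to $1$ inside $(\tau,\tau')$. Let $y_b$ be the solution with coordinates $(0,b,0)$, and put $F_b=\LL(\psi y_b)$. Let $\Theta$ be a bounded smooth staircase that equals $j_1$ within distance $\Lambda/3$ of each $j_1\in\Lambda\mathbb Z\cap[-M,M]$, with $\Theta'$ and $\Theta''$ bounded independently of $M$. For $\tau\le s\le\tau'$, define
\[
V=\tfrac12\ip{Ky}y-\sum_{j\in\mathcal J}\chi_j\ip{F_{b(j)}}{y-\phi_j}
+\epsilon_0\psi'(s)\,\Theta\Big(\frac{\ip{y^{(1)}}{\phi}}{|\phi|^2}\Big),
\]
where $y^{(1)}$ is the component of $y$ in the first copy. For small $\epsilon_0>0$, the Hessian is close to $K$.

If $\Lambda$ is large, the last term equals $\epsilon_0\psi'j_1$ for $|y-\phi_j|\le R_0$. In that region $\LL y=F_b$, so $y$ is the incoming solution $y^0$ plus $\psi y_b$, and
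\[
2V-\ip{\nabla V}y=-\ip{F_b}{y^0+\psi y_b-2\phi_j}+2\epsilon_0\psi'j_1 .
\]
By~\eqref{eq:green}, $\int e^{\mu s}\ip{F_b}{y^0-2\phi_j}\,ds=\Sigma_0(b,z)$. This stage therefore acts as
\begin{equation}\label{eq:st2}
(u,z,\theta,p)\mapsto\big(u,\ z+b,\ \theta+\kappa_1j_1-\Sigma_0(b,z)-Q(b),\ p\big),
\end{equation}
with a constant $\kappa_1>0$ and a quadratic form $Q$. None of $\chi,\Lambda,\epsilon_0,\kappa_1,Q$ depends on $M$ or $\mathcal J$.

\paragraph{Step 3: the period map.}
Let $T$ be a large multiple of $T_0$. Put $V=\frac12\ip{Ky}y$ on $[\tau',T]$ and repeat periodically. Moving the origin of time by $T$ multiplies the four blocks $u,z,\theta,p$ by
\[
\lambda_u=e^{\sigma T},\qquad\lambda_z=e^{-\mu T/2},\qquad\lambda_\theta=e^{-\mu T},\qquad\lambda_p=e^{-(\mu+\sigma)T},
\]
and also applies an orthogonal map $R$ to $z$. Take $M=e^{\sigma'T}$ with $0<\sigma'<\sigma$. In case (a), condition~\eqref{eq:weak} says that $q(\nu-\mu)>(n-q)\mu$. We may therefore require
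\[
q\sigma'>(n-q)\mu,\qquad\text{which implies }\sigma'>\mu .
\]

Divide $\theta$ by $\kappa_1M$ and $p$ by $4M$, keeping the same names. Let $\|\cdot\|$ be the largest of the Euclidean norms of the four blocks, and set
\[
\Q=\{\|\zeta\|\le2\},\qquad\Q_j=\{\zeta\in\Q:|\lambda_uu-j|\le3\}.
\]
For large $T$ we have $8M\lambda_p\le1$ and $M+3\le2\lambda_u$. By~\eqref{eq:st1} and~\eqref{eq:st2}, the map from time $\tau'$ to time $\tau'+T$ is then given on $\Q_j$ by
\begin{equation}\label{eq:P}
\zeta\mapsto\Big(\lambda_uu-j,\ \lambda_zRz+b(j),\ \lambda_\theta\theta+\frac{j_1}M,\ \lambda_pp+\frac j{4M}\Big)+E(\zeta).
\end{equation}
The error $E$ has only a $\theta$ component. Its $C^1$ norm is $\OO(M\lambda_p+1/M)$ in case (a) and $\OO(M\lambda_p)$ in case (b). In both cases this is $o(\lambda_\theta)$. We now fix a large $T$.

\paragraph{Step 4: the design.}
Switch on the potential $\frac12\ip{Ky}y$ rapidly at a moment when $y_-'\ne0$. Pairing with the copies of $y_-$ through $\Sigma$ shows that the incoming plane $\{v=0,\ w=0\}$ projects onto the $u$ space. Choose a $q$-dimensional subspace that projects isomorphically. On it $A=0$, and this persists by~\eqref{eq:A}. After a fixed number of periods with the quadratic potential, its image is a graph over $|u|\le3$ with small $C^1$ norm.

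Then run $J=\lfloor\rho^{-1/3}\rfloor$ periods of the potential of Step 3, wait one unit of time, and switch off. Apply Lemma~\ref{lem:cut} outside a ball containing all the model orbits considered. After a translation of $s$, this defines a design.

We now pass from the model to the true flow. By Lemma~\ref{lem:cell}, for dampings in an open interval about $\mu$ and for small $\rho$, the following hold.
\begin{itemize}
\item The incoming radial solutions supply a \emph{good graph}, meaning a $1$-Lipschitz graph over $|u|\le2$ contained in $\Q$.
\item Each of the $J$ period maps has the form~\eqref{eq:P} on each $\Q_j$. The size and the Lipschitz constant of $E$ are at most $\lambda_\theta/10$ in the $\theta$ block and at most $\lambda_p/10$ in the other blocks.
\end{itemize}
Order the blocks as $u,z,\theta,p$. Successive multipliers differ by large factors, so these bounds imply the following property.
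\begin{quote}
$(*)$ Suppose that two points of $\Q_j$ have difference $\Delta$, with $\|\Delta\|$ attained in block $\beta$. Then the difference of their images has norm at least $\frac12\lambda_\beta\|\Delta\|$, attained in block $\beta$ or an earlier one.
\end{quote}
For each $j$, the image of the part of a good graph in $\Q_j$ contains a good graph. Indeed, the equation $\lambda_uu-j+E_u=u^+$ is solved on the graph by contraction for every $|u^+|\le2$. The image lies in $\Q$ by~\eqref{eq:P}, and it is $1$-Lipschitz by $(*)$.

Consequently, for every word in $\mathcal J^J$ and every $u$ with $|u|\le2$, some incoming radial solution follows that word and ends with first coordinate $u$.

\paragraph{Step 5: the alphabet.}
In case (a), each letter encodes three digits $(b,d,g)$. The digit $b$ ranges over a $20\lambda_z$-separated subset of the unit ball with $N_z\asymp e^{(k-q)\mu T}$ points.

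Let $M'$ be the least multiple of $\Lambda$ with $M'\ge10\lambda_\theta M$. The number of lattice points $j'$ with $0\le j'_1<M'$ and $|j'|\le M/2$ is of order $\lambda_\theta M^q$. We can thus choose distinct such points $j'(b,g)$ for $1\le g\le N_p$, where $N_p\asymp e^{(q\sigma'-(n-q)\mu)T}$. The letters are
\[
j=j'(b,g)+(dM',0,\dots,0),\qquad0\le d<N_\theta=\lfloor M/(2M')\rfloor\asymp e^{\mu T},
\]
with $b(j)=b$. In case (b), take $N_z=N_\theta=1$, and let $g$ enumerate all $N_p\asymp e^{q\sigma'T}$ lattice points with $|j|\le M$.

Consider two orbits whose last differing letters $j,\tilde j$ are followed by $i$ common letters. Let $\Delta$ be their difference just after $j,\tilde j$. In each block $\beta\ne u$, it is within $5\lambda_\beta$ of the difference of the translations in~\eqref{eq:P}. Property $(*)$ gives three estimates.
\begin{enumerate}[(1)]
\item In all cases $|\Delta_p|\ge\Lambda/(4M)-5\lambda_p\ge\lambda_p$. The endpoints are therefore at distance at least $(\lambda_p/2)^{i+1}$.
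\item Suppose that only $d$ differs, and let $m=|j-\tilde j|/M\ge10\lambda_\theta$. Then $|\Delta_\theta|\ge m/2$ and $|\Delta_p|\le m/4+5\lambda_p<m/2$. The endpoints are at distance at least $(\lambda_\theta/2)^{i+1}$.
\item Suppose that $b$ differs. Then $|\Delta_z|\ge15\lambda_z$. Since $\lambda_z^2=\lambda_\theta$, one further common letter leaves a $z$ difference of at least $14\lambda_\theta$, while the $\theta$ and $p$ differences are at most $5\lambda_\theta$. The endpoints are at distance at least $(\lambda_z/2)^{i+1}$.
\end{enumerate}

\paragraph{Step 6: counting.}
We count as for self-affine carpets~\cite{mcmullen}. Let $r=(\lambda_z/2)^J$ and $J_\beta=\lfloor\log r/\log(\lambda_\beta/2)\rfloor$ for $\beta=z,\theta,p$. Fix the final value of $u$, and consider the words whose endpoints lie in a given set of diameter less than $r$.

Read these words backward. Given the last $i$ letters, the preceding letter is unique if $i<J_p$. It is determined by $g$ if $i<J_\theta$, and by $(d,g)$ if $i<J_z$. These words thus form a fraction at most $1/\mathcal N$ of all words, where
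\[
\mathcal N=N_z^{J_z}N_\theta^{J_\theta}N_p^{J_p}.
\]
It follows that at least $\mathcal N$ of the endpoints are $r/3$-separated.

Let the final $u$ range over $cr^{-q}$ values that are $r$-separated. Then evaluate the solutions at $c/r$ values of $s$, spaced by $r$, in the next unit interval. The flow over that interval and the change from $\zeta$ to $(y,v,w)$ are bi-Lipschitz on the bounded sets involved, with constants independent of $\rho$. By~\eqref{eq:coord}, we obtain $cr^{-1-q}\mathcal N$ states in $\R^{2n}$ that are $c\rho^9r$-separated.

Since $\log(1/r)\asymp\rho^{-1/3}$, the error in~\eqref{eq:near} is much smaller than $\rho^9r$, and $\log(\rho^9r)/\log r\to1$. Letting $\rho\to0$ gives
\[
\dim_B\M\ge1+q+\sum_{\beta\in\{z,\theta,p\}}\frac{\log N_\beta}{\log(2/\lambda_\beta)} .
\]
In case (b), the right side tends to $n+(n-1)\sigma'/(\mu+\sigma)>n$ as $T\to\infty$. In case (a), it tends to
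\[
1+q+2(k-q)+1+\frac{q\sigma'-(n-q)\mu}{\mu+\sigma}
=2n-\frac{n\mu+q(\sigma-\sigma')}{\mu+\sigma}.
\]
As $\sigma'$ and $\sigma$ approach $\nu-\mu$, this approaches $2n-n\mu/\nu=D(\mu)$. Choosing first $\sigma,\sigma'$ and then $T$ proves the proposition. \qed

\end{document}
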